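\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}{\mathbf{m}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\hatr}{\hat{\mathbf{r}}}
\newcommand{\hatz}{\hat{\mathbf{z}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Alt}{\operatorname{Alt}}

\title{Vector Signals Are Not Enough:\\ The Sharp Spin Threshold for Many-Body Tensor Products}
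\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast tensor products for equivariant networks turn features into signals on the sphere and multiply them pointwise. \citet{xie2026} showed that for two inputs, signals of spin at most $1$ recover every Clebsch-Gordan interaction at every band limit $L$. Pointwise products are also used to interact $k\geq3$ inputs at once. In this work, we determine how far completeness extends to that setting. For odd $k$, the least spin that recovers all interactions is exactly $\min\{L,\lceil\frac{k-1}{k+3}(L+1)\rceil\}$. For even $k$ it is $\frac{k^2-4}{k(k+4)}L+\cO(k)$, and we find the exact value for infinitely many $L$. Bounded spin therefore suffices only for $k\leq2$. Below the threshold we construct explicit interactions from invariants of binary forms. They are orthogonal to every single pointwise layer of that spin, whatever its width and nonlinearity. Finally, we show that with spin $o(L)$, omitting even one intermediate harmonic transform from a tree of binary products loses almost all interactions.
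\end{abstract}

\section{Introduction}

Rotation equivariant networks store their features as irreducible representations (irreps) of $SO(3)$ and combine them with the Clebsch-Gordan tensor product (CGTP). Its cost grows quickly with the largest irrep degree $L$. The Gaunt tensor product \citep{luo2024} lowers this cost by multiplying scalar signals on the sphere, but it cannot express antisymmetric interactions such as the cross product \citep{xie2025}.

\citet{xie2026} removed this defect by letting signals take values in an irrep of spin $s$. They call the resulting operations irrep signal tensor products (ISTPs), and they prove that $s\leq1$ is enough for every $L$. Since the spin is bounded, completeness costs only a constant factor, and full CGTP can be simulated in $\cO(L^4\log^2L)$ time. \citet{heyraud2026} and \citet{bochkarev2026} then simplified the vector product to a Poisson bracket, and \citet{liang2026} gave a version with spin-weighted harmonics.

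All of these completeness results concern two inputs. However, many-body models \citep{drautz2019,batatia2022} interact $k\geq3$ features, and signals are especially attractive there: one can multiply all $k$ of them on the grid and transform back once. This is proposed by both \citet{luo2024} and \citet{bochkarev2026}. Pointwise nonlinearities on the sphere \citep{esteves2020,liao2024} have the same structure. To our knowledge, the spin needed to make such an operation complete has not been determined for any $k\geq3$.

In this paper, we show that the required spin is linear in $L$ for every $k\geq 3$, and we find the slope. Our contributions are:
\begin{itemize}
\item The exact spin threshold for every odd $k$ and every $L$
\item The threshold for every even $k$, exactly on an arithmetic progression of $L$ and within $k$ otherwise
\item Explicit interactions whose best approximation by a pointwise layer of lower spin is zero
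\item A bound on how many interactions survive when intermediate transforms are omitted
\end{itemize}

Several ingredients have earlier sources. The gap condition in our upper bound is modeled on the difference conditions of \citet{feigin1993} for the coefficients of a power of a generating series. The lower bound uses the catalecticant and Sylvester's canonizant \citep[see][]{kung1984}, together with the classical Hermite--Wronskian correspondence between invariants and alternating forms \citep[see][]{abdesselam2007}. The vanishing property we use for powers of the catalecticant is the clustering property familiar from \citet{read1999}.

Section~\ref{sec:setup} defines many-body ISTPs and derives their selection rule. Section~\ref{sec:threshold} gives the threshold, and Section~\ref{sec:expressivity} draws consequences for nonlinear and composed layers. Proofs that are sketched in the main text appear in full in Appendix~\ref{sec:proofs}.

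\section{Analyzing many-body tensor products}
\label{sec:setup}

\subsection{Couplings}

Let $\cB_d$ be the space of complex forms of degree $d$ in $x,y$. For an integer $j\geq0$, we realize the irrep of degree $j$ as $V_j=\cB_{2j}$, with $SU(2)$ acting by substitution. The monomial $e_m=x^{j+m}y^{j-m}$ is a multiple of the usual state $|j,m\rangle$. The invariant bilinear form on $V_j$ has $\langle e_m,e_{m'}\rangle\neq0$ exactly when $m+m'=0$.

Throughout, $k\geq2$ is the number of inputs and $n=k+1$. Pairing the output with one more vector turns an equivariant multilinear map $V_{j_1}\times\dots\times V_{j_k}\to V_{j_n}$ into an invariant form in $n$ arguments.

\begin{definition}[Coupling]
A coupling of type $\bj=(j_1,\dots,j_n)$ is an invariant linear functional $\Phi$ on $V_{\bj}=V_{j_1}\otimes\dots\otimes V_{j_n}$. We write $e_{\m}=e_{m_1}\otimes\dots\otimes e_{m_n}$ and $\Phi(\m)=\Phi(e_{\m})$.
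\end{definition}

We view $V_{\bj}$ as a space of polynomials in $n$ pairs of variables $(x_i,y_i)$. A coupling is automatically invariant under the complexified group $SL_2(\mathbb C)$, and $\Phi(\m)=0$ unless $\sum_im_i=0$.

\subsection{Many-body irrep signal tensor product}

A spin $s$ signal is a function $f:S^2\to V_s$, on which rotations act by $(gf)(\hatr)=g\,f(g^{-1}\hatr)$. An \emph{encoding} is an equivariant linear map from some $V_j$ to such signals. Concretely, it is a linear layer followed by a reverse tensor spherical harmonic transform.

\begin{definition}[Many-body ISTP]
Choose spins $s_1,\dots,s_n\leq s$, encodings $E_i$ of $V_{j_i}$ into spin $s_i$ signals, and a coupling $\beta$ of type $(s_1,\dots,s_n)$. The associated $k$-fold ISTP is the coupling
\begin{equation}
\label{eq:istp}
(v_1,\dots,v_n)\longmapsto\int_{S^2}\beta\big(E_1v_1(\hatr),\dots,E_nv_n(\hatr)\big)\,d\hatr .
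\end{equation}
We denote the linear span of all of these by $\cS_s(\bj)$.
\end{definition}

Here $\beta$ is the pointwise product, and integration against $E_nv_n$ is the final transform. For $k=2$ this is the ISTP of \citet{xie2026} with its surrounding linear layers. Taking the span allows any number of calls and channels. Feeding several irreps into one signal adds nothing, since the restriction to one irrep per slot again has the form \eqref{eq:istp}. Working over $\mathbb R$ gives the same dimensions, by complexification.

\begin{definition}[Spin threshold]
Let $s^*(k,L)$ be the least $s$ such that $\cS_s(\bj)$ contains every coupling of type $\bj$, for all $\bj\in\{0,\dots,L\}^{k+1}$.
\end{definition}

In this notation, the results of \citet{xie2026} give $s^*(2,L)=1$ for all $L\geq1$.

\subsection{Selection rule}

For $k\geq3$, a single type $\bj$ can carry many independent couplings. Hence a selection rule must describe a subspace.

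\begin{definition}[Invisible coupling]
A coupling $\Phi$ is $s$-invisible if $\Phi(\m)=0$ whenever $\max_i|m_i|\leq s$.
\end{definition}

\begin{lemma}[Selection rule]
\label{lem:selection}
The codimension of $\cS_s(\bj)$ among couplings of type $\bj$ equals the dimension of the space of $s$-invisible couplings of that type.
\end{lemma}

\begin{proof}[Proof sketch]
The value of a spin $s$ signal at the north pole depends only on the input components with $|m|\leq s$. Conversely, a suitable ISTP isolates any one tuple of such components. Details are in Appendix~\ref{app:selection}.
\end{proof}

The proof also shows that products of spin-weighted signals with weights in $[-s,s]$ span the same space $\cS_s(\bj)$. So our results apply to those operations too.

\section{How Much Spin You Need}
\label{sec:threshold}

Define
\[
\sigma(k,L)=\begin{cases}
\min\Big\{L,\ \Big\lceil\dfrac{k-1}{k+3}\,(L+1)\Big\rceil\Big\}&k\text{ odd},\\[3mm]
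\min\Big\{L,\ 1+\Big\lfloor\dfrac{(k-2)\,((k+2)L+k)}{k(k+4)}\Big\rfloor\Big\}&k\text{ even}.
\end{cases}
\]

\begin{theorem}[Spin threshold]
\label{thm:main}
Let $k\geq3$ and $L\geq1$.
\begin{enumerate}
\item If $k$ is odd, then $s^*(k,L)=\sigma(k,L)$.
\item If $k$ is even, then $\sigma(k,L)-k\leq s^*(k,L)\leq\sigma(k,L)$. The upper bound is attained whenever $L\equiv k/2\pmod{k(k+4)/4}$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:slopes} lists the resulting slopes. Note that the slope for even $k$ vanishes at $k=2$, which is the case where vector signals suffice.

\begin{table}[h]
\centering
\caption{Spin needed for a complete $k$-fold product, as a fraction of the band limit.}
\label{tab:slopes}
\vspace{2mm}
\begin{tabular}{lcccccccc}
\toprule
Inputs $k$&2&3&4&5&6&7&odd&even\\
\midrule
$\lim_{L\to\infty}s^*(k,L)/L$&$0$&$\frac13$&$\frac38$&$\frac12$&$\frac8{15}$&$\frac35$&$\frac{k-1}{k+3}$&$\frac{k^2-4}{k(k+4)}$\\
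\bottomrule
\end{tabular}
\end{table}

For the proof, let $0\leq s<L$ and put $r=L-s$ and $h=\lfloor n/2\rfloor$. Rearranging the definition of $\sigma$ shows that $s<\sigma(k,L)$ is equivalent to
\begin{equation}
\label{eq:star}
\begin{cases}
2L+3\leq(h+1)(r+1)&\text{if }n=2h,\\
nL+3h\leq h(h+2)(r+1)&\text{if }n=2h+1.
\end{cases}
\end{equation}
We first show that invisible couplings force \eqref{eq:star}, and then construct couplings that attain it.

\subsection{Completeness above the threshold}

\begin{theorem}
\label{thm:upper}
Let $k\geq 2$ and $0\leq s<L$. If there is a nonzero $s$-invisible coupling with all $j_i\leq L$, then \eqref{eq:star} holds.
\end{theorem}

\begin{proof}[Proof sketch]
Applying complex rotations to the invisibility condition gives linear relations among the values $\Phi(\m)$. Choose a nonzero value with $\|\m\|$ minimal in a suitable region, and sort the coordinates of $\m$. If two consecutive gaps were large, a relation would produce a nonzero value of smaller norm. So the sorted coordinates climb from $-L$ by at most about $r$ every two steps. They must nevertheless sum to zero, which gives \eqref{eq:star}. Details are in Appendix~\ref{app:upper}.
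\end{proof}

For $k=2$, condition \eqref{eq:star} reads $s\leq0$. Thus the argument also explains the sufficiency of vector signals, with no need to evaluate Wigner 9j symbols.

\subsection{Invisible couplings below the threshold}

\begin{theorem}
\label{thm:lower}
Let $k\geq3$, and suppose $1\leq r\leq L$ satisfy \eqref{eq:star}. If $k$ is even, suppose also that $r\equiv1\pmod n$. Then there is a nonzero $(L-r)$-invisible coupling of type $(L,\dots,L)$.
\end{theorem}

\begin{proof}[Proof sketch]
An invariant $F(c_0,\dots,c_n)$ of one binary form of degree $n$ determines an alternating coupling of $n$ irreps. This coupling is invisible if no monomial of $F$ is divisible by $(c_0c_n)^r$. For odd $k$, we take a power of the Hankel determinant. For even $k$, we take a power sum over the terms of the Waring decomposition of the form. In both cases the degree of $F$ matches \eqref{eq:star} exactly. Details are in Appendix~\ref{app:lower}.
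\end{proof}

\begin{remark}
For $k=3$, vector signals are complete up to $L=2$ and fail at $L=3$. There the construction gives an alternating $4$-form on $V_3$. Signals of spin at most $1$ see a $3$-dimensional subspace of $V_3$ at each point, and a $4$-form vanishes on it. In the same way, scalar signals miss the alternating $3$-form on $V_1$, which is the cross product.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:selection}, $s<s^*(k,L)$ exactly when some type with all $j_i\leq L$ has a nonzero $s$-invisible coupling. There is none for $s=L$, so Theorem~\ref{thm:upper} gives $s^*\leq\sigma$.

Put $r_0=L-\sigma+1\in[1,L]$. A positive integer $r$ satisfies \eqref{eq:star} exactly when $r\geq r_0$. For odd $k$, Theorem~\ref{thm:lower} with $r=r_0$ gives $s^*\geq\sigma$. For even $k$, choose $r\equiv1\pmod n$ with $r_0\leq r\leq r_0+k$. Then $s^*\geq L-r+1\geq\sigma-k$, by Theorem~\ref{thm:lower} if $r\leq L$ and trivially otherwise. Finally, if $L=h(h+2)N+h$, then $r=nN+1$ gives equality in \eqref{eq:star}. Hence $r=r_0$ and $s^*=\sigma$.
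\end{proof}

Taking $r=1$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}
For $k\geq3$ and $L\geq1$, the full spin $s=L$ is necessary if and only if $k\geq2L$.
\end{corollary}

\section{Expressivity of nonlinear and composed layers}
\label{sec:expressivity}

\subsection{Pointwise nonlinearities}

One might hope that a nonlinearity could approximate what a product cannot compute. Here we use real irreps. A \emph{pointwise layer of spin $s$} encodes $v_1,\dots,v_k$ into any number of signals of spin at most $s$. At each point, it applies an arbitrary continuous function to their values to get output signals of spin at most $s$. It then integrates these against encodings of the output irrep, either exactly or by any quadrature rule.

\begin{theorem}
\label{thm:orth}
Let $T$ be a real equivariant $k$-linear map whose coupling is $s$-invisible. A nonzero such map of band limit $L$ exists whenever $s<s^*(k,L)$. For independent uniformly random unit inputs and every pointwise layer $\cN$ of spin $s$,
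\[
\EE\|T-\cN\|^2=\EE\|T\|^2+\EE\|\cN\|^2 .
\]
\end{theorem}

\begin{proof}
Let $Q$ be the orthogonal projection of an irrep onto its components with $|m|\leq s$. Invisibility says that $\Phi(Qv_1,\dots,Qv_n)=0$. Since $Q$ is real, the real and imaginary parts of an invisible coupling are invisible. This gives existence.

Let $\Phi$ be the coupling of $T$, and let $v_n$ be one more independent uniform unit vector. Then $\langle\cN(v_1,\dots,v_k),v_n\rangle$ is an integral or sum, over points $g\hatz$, of terms $\phi_g(Qg^{-1}v_1,\dots,Qg^{-1}v_n)$. By rotation invariance, the correlation of such a term with $\Phi$ is
\[
\EE\big[\Phi(v_1,\dots,v_n)\,\phi_g(Qv_1,\dots,Qv_n)\big].
\]
Changing the sign of $(1-Q)v_i$ preserves the law of $v_i$. Averaging over these $2^n$ sign choices replaces the first factor by $\Phi(Qv_1,\dots,Qv_n)=0$. Thus $\EE[\langle T,v_n\rangle\langle\cN,v_n\rangle]=0$, and integrating out $v_n$ gives $\EE\langle T,\cN\rangle=0$.
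\end{proof}

\subsection{Intermediate transforms}

Alternatively, we can compose several products. A \emph{product tree} is a rooted tree with leaves $v_1,\dots,v_k$, an ISTP with at least two inputs at each other vertex, and equivariant linear layers on its edges. It has at most $k-1$ products, with equality exactly when it is binary. Iterated CGTPs span all couplings, so sums of binary trees are complete with $s=1$ by \citet{xie2026}. The next theorem shows that no product can be spared.

\begin{theorem}
\label{thm:trees}
For every type $\bj$ we have $\dim\cS_s(\bj)\leq4\,n!\,(2s+1)^{k-2}$. Further, let $L\geq1$, $s\leq L$ and $1\leq t\leq k-1$. The product trees with at most $t$ products and spins at most $s$ together span a fraction
\[
\cO_k\Big(\big((s+1)/L\big)^{k-1-t}\Big)
\]
of the dimensions of the space of couplings of type $(L,\dots,L)$.
\end{theorem}

\begin{proof}[Proof sketch]
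The raising and lowering operators each remove one free coordinate of $\m$. In a tree, each intermediate transform contributes one free irrep degree. Details are in Appendix~\ref{app:trees}.
\end{proof}

In particular, for fixed $k$ and $s=o(L)$, all non-binary trees together span a vanishing fraction of the couplings. This includes all trees of depth less than $\log_2k$.

\section{Limitations}

For even $k$ and general $L$, an additive gap of at most $k$ remains. Our upper bound assumes that the output, like the inputs, has degree at most $L$. Allowing larger outputs can only raise the threshold. The upper bound concerns exact spans, and we make no claim about numerical conditioning.

Our lower bounds apply to operations built from spherical signals, not to arbitrary algorithms. They treat the inputs as separate channels, so they need not apply when one feature fills every slot. Theorem~\ref{thm:orth} concerns one layer and Theorem~\ref{thm:trees} concerns multilinear trees. Neither excludes approximation by deep nonlinear networks. We have not tested whether invisible couplings matter on current benchmarks.

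\section{Conclusion}

We determined how far the completeness of vector signals extends beyond two inputs. Three inputs already require spin $\lceil(L+1)/3\rceil$, and the required fraction of $L$ approaches $1$ like $1-4/k$. A complete multilinear layer built from signals must therefore either use spin proportional to its band limit or transform back after each binary product. It would be interesting to close the additive gap for even $k$ and to find the threshold for outputs of degree up to $kL$.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:selection}}
\label{app:selection}

\begin{proof}
Let $\Pi=\int g\,dg$ be the projection of $V_{\bj}$ onto its invariant tensors, and let $\epsilon_{\m}$ extract the coefficient of $e_{\m}$. We claim that
\begin{equation}
\label{eq:span}
\cS_s(\bj)=\operatorname{span}\{\epsilon_{\m}\circ\Pi:\ \max_i|m_i|\leq s\}.
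\end{equation}
The map $A_iv=E_iv(\hatz)$ commutes with rotations about $\hatz$. Hence $A_ie_m=a_{i,m}e_m$ for $|m|\leq s_i$, and $A_ie_m=0$ otherwise. Equivariance gives $E_iv(g\hatz)=gA_ig^{-1}v$. Conversely, this formula defines an encoding for any choice of scalars $a_{i,m}$. Since $\beta$ is invariant, \eqref{eq:istp} equals, with normalized measures,
\[
\int\beta(A_1g^{-1}v_1,\dots,A_ng^{-1}v_n)\,dg=\sum_{\m}\beta(\m)\Big(\prod_ia_{i,m_i}\Big)\,\epsilon_{\m}\big(\Pi(v_1\otimes\dots\otimes v_n)\big),
\]
where the sum runs over $|m_i|\leq\min(s_i,j_i)$. This proves one inclusion.

For the other, fix $\m$. We may assume $\sum m_i=0$, since otherwise $\epsilon_{\m}\circ\Pi=0$. Take $s_i=|m_i|$, and let $a_{i,m}$ be $1$ at $m=m_i$ and $0$ elsewhere. Let $\beta$ multiply the forms in the slots with $m_i>0$, multiply the remaining forms, and pair the two products. Then $\beta(\m)=\langle x^{2M},y^{2M}\rangle\neq0$, where $2M=\sum|m_i|$. This proves \eqref{eq:span}.

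The couplings form the dual of the space of invariant tensors. By \eqref{eq:span}, the annihilator of $\cS_s(\bj)$ consists of the invariant tensors $v$ with $\epsilon_{\m}(v)=0$ whenever $\max|m_i|\leq s$. Since $\langle v,e_{\m}\rangle$ is a nonzero multiple of $\epsilon_{-\m}(v)$, the map $v\mapsto\langle v,\cdot\rangle$ identifies this annihilator with the $s$-invisible couplings.
\end{proof}

A spin-weighted signal made from $v\in V_j$, viewed as a function on $SO(3)$, is a multiple of $g\mapsto\epsilon_m(g^{-1}v)$. So integrals of products of such signals are multiples of the functionals in \eqref{eq:span}.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsubsection{Useful lemmas}

The \emph{support} of $\Phi$ is the set of $\m$ with $\Phi(\m)\neq0$. All intervals below are intervals of integers, and $[a,a+r]$ has length $r$.

\begin{lemma}
\label{lem:ends}
Let $\m$ lie in the support of a coupling $\Phi$. Suppose one coordinate exceeds all the others by at least $2$, or lies below all the others by at least $2$. Then the support contains some $\m'$ with $\|\m'\|_2<\|\m\|_2$ and with all coordinates in $[\min_i m_i,\max_i m_i]$.
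\end{lemma}

\begin{proof}
Say $m_n$ exceeds the others by at least $2$. Then $m_n\geq1$, since $\sum m_i=0$. Let $\delta_l$ be the $l$th unit vector. Apply the raising operator $\sum_lx_l\,\partial/\partial y_l$ to $e_{\m-\delta_n}$. Invariance gives
\[
(j_n-m_n+1)\,\Phi(\m)+\sum_{l<n,\ m_l<j_l}(j_l-m_l)\,\Phi(\m-\delta_n+\delta_l)=0 .
\]
The first term is nonzero, so some $\m'=\m-\delta_n+\delta_l$ lies in the support. It has both properties because $m_n-m_l\geq2$. The other case follows in the same way from the lowering operator.
\end{proof}

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $\Phi\neq0$ be $s$-invisible, with all $j_i\leq L$ and $r=L-s\geq1$. Then there is $B\in\{s,L\}$ with the following properties.
\begin{enumerate}
\item The support of $\Phi$ meets $[-L,B]^n$.
\item If $J_1,\dots,J_n\subseteq[-L,B]$ are intervals of length $r$, then $J_1\times\dots\times J_n$ does not contain exactly one point of the support.
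\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_i=\max(j_i-s,0)\leq r$ and
\[
X=\prod_ix_i^{r_i},\qquad Y=\prod_iy_i^{r_i},\qquad P(t)=\prod_i(y_i+tx_i)^{r_i}.
\]
The monomial $e_{\m}$ is divisible by $Y$ exactly when all $m_i\leq s$, and by $X$ exactly when all $m_i\geq-s$. So $\Phi$ vanishes on all multiples of $XY$ in $V_{\bj}$.

\emph{Case 1:} $\Phi$ is nonzero on some multiple of $Y$. Set $B=s$, so that property 1 holds. For $t\neq0$, invariance under $(x,y)\mapsto(x+y/t,\,y)$ shows that $\Phi$ vanishes on all multiples of $P(t)Y$.

\emph{Case 2:} $\Phi$ vanishes on all multiples of $Y$. Set $B=L$, so that property 1 holds. Invariance under $(x,y)\mapsto(x,\,y+tx)$ shows that $\Phi$ vanishes on all multiples of $P(t)$.

Put $b_i=\min(j_i,B)$, and let $\ba$ satisfy $[a_i,a_i+r_i]\subseteq[-j_i,b_i]$ for all $i$. The monomial $\prod_ix_i^{j_i+a_i}y_i^{j_i-a_i-r_i}$ has nonnegative exponents, and in Case 1 it is divisible by $Y$. So in both cases, $\Phi$ vanishes on its product with $P(t)$ for all $t\neq0$. Taking the coefficient of $t^w$ gives
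\begin{equation}
\label{eq:relation}
\sum_{\substack{0\leq q_i\leq r_i\\ q_1+\dots+q_n=w}}\ \prod_i\binom{r_i}{q_i}\ \Phi(\ba+\q)=0\qquad\text{for every }w.
\end{equation}
Hence the box $\prod_i[a_i,a_i+r_i]$ cannot contain exactly one point of the support.

Now let $\m\in\prod_iJ_i$ lie in the support. It is enough to find, for each $i$, an interval of length $r_i$ that contains $m_i$ and lies in $J_i\cap[-j_i,b_i]$. This intersection contains $m_i$, so we only need its length to be at least $r_i$. That is clear if $r_i=0$. Otherwise $j_i=s+r_i$. Write $J_i=[u,u+r]$ with $-L\leq u\leq B-r$. The length of the intersection is the least of the four numbers
\[
r,\qquad b_i+j_i,\qquad u+r+j_i,\qquad b_i-u .
\]
The first two are at least $r_i$. The third is at least $j_i-s=r_i$. The fourth is at least $b_i-B+r$, which equals $r$ in Case 1 and $r_i$ in Case 2.
\end{proof}

\subsubsection{Proof of the theorem}

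\begin{proof}
Take $B$ from Lemma~\ref{lem:exchange}, and let $\m$ minimize $\|\m\|_2$ among support points in $[-L,B]^n$. Relabel the slots so that $m_1\leq\dots\leq m_n$. By Lemma~\ref{lem:ends},
\begin{equation}
\label{eq:top}
m_n\leq m_{n-1}+1 .
\end{equation}
Set $m_0=-L-1$ and $\alpha_l=\max(m_{l+1}-m_l-1,\,0)$ for $0\leq l<n$. In particular, $\alpha_0=m_1+L$. We claim that
\begin{equation}
\label{eq:gap}
\alpha_{i-1}+\alpha_i\leq r-1\qquad(1\leq i\leq n-1).
\end{equation}

Suppose this fails at $i$. Choose an integer $\mu\in[0,r]$ with $\mu\leq\alpha_{i-1}$ and $r-\mu\leq\alpha_i$. Define
\[
\q^*=(0,\dots,0,\mu,r,\dots,r),\qquad\ba=\m-\q^*,
\]
where $\mu$ is in position $i$. For $1\leq l<n$ we have $q^*_{l+1}-q^*_l\leq\alpha_l$. Hence $a_{l+1}\geq a_l$, with strict inequality whenever $q^*_{l+1}>q^*_l$. Also $a_1\geq m_1-\alpha_0=-L$ and $a_n+r=m_n\leq B$. So the intervals $J_l=[a_l,a_l+r]$ lie in $[-L,B]$, and their product contains $\m$. Lemma~\ref{lem:exchange} gives another support point $\m'=\ba+\q$, with $\q\in[0,r]^n$ and $\q\neq\q^*$. Both support points have sum zero, so $\sum q_l=\sum q^*_l$.

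We show that $\m'$ is shorter than $\m$. First, $\|\q\|_2\leq\|\q^*\|_2$ by convexity, because the vertices of this slice of the real cube are the permutations of $\q^*$. Next, the partial sums $T_l=\sum_{l'\leq l}(q_{l'}-q^*_{l'})$ are nonnegative, and summation by parts gives
\[
\ba\cdot(\q-\q^*)=-\sum_{l=1}^{n-1}(a_{l+1}-a_l)\,T_l\leq0 .
\]
If equality held, then $T_l=0$ wherever $\q^*$ jumps. So $\q$ and $\q^*$ would have the same sum on each maximal constant block of $\q^*$. Each such block has value $0$, has value $r$, or is a single position, and this forces $\q=\q^*$. Therefore the inequality is strict, and $\|\m'\|_2<\|\m\|_2$. This contradiction proves \eqref{eq:gap}.

For $1\leq i\leq h$, \eqref{eq:gap} at index $2i-1$ gives $m_{2i-1}\leq m_{2i-2}+r$ and $m_{2i}\leq m_{2i-2}+r+1$. By induction,
\[
m_{2i-1}\leq i(r+1)-L-2,\qquad m_{2i}\leq i(r+1)-L-1 .
\]
Summing, we obtain
\[
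m_1+\dots+m_{2h}\leq h(h+1)(r+1)-h(2L+3).
\]
If $n=2h$, the left side is zero and \eqref{eq:star} follows. If $n=2h+1$, we add the bound $m_n\leq h(r+1)-L$ from \eqref{eq:top}. This gives $0\leq h(h+2)(r+1)-nL-3h$, which is again \eqref{eq:star}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For a linear functional $c$ on $\cB_n$, we use the coordinates $c_w=c(x^wy^{n-w})$. An \emph{invariant} is an $SL_2(\mathbb C)$-invariant homogeneous polynomial $F(c_0,\dots,c_n)$. For $\tau=(\tau_x,\tau_y)\in\mathbb C^2$, we write $\ev_\tau$ for evaluation at $\tau$ and put $\lambda_\tau=\tau_xy-\tau_yx$.

We use two classical theorems. The first fundamental theorem says that the $SL_2$-invariant polynomials in $(x_1,y_1),\dots,(x_n,y_n)$ are spanned by products of the brackets $[il]=x_iy_l-x_ly_i$ \citep{kung1984}. Petersen's theorem says that a regular multigraph of positive even degree has a spanning $2$-regular subgraph \citep{petersen1891}.

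\subsubsection{From invariants to couplings}

\begin{lemma}
\label{lem:transfer}
Let $F\neq0$ be an invariant of degree $d$ with no monomial divisible by $(c_0c_n)^r$. For every integer $L\geq r$ with $2L\leq d+n-1$, there is a nonzero $(L-r)$-invisible coupling of type $(L,\dots,L)$.
\end{lemma}

\begin{proof}
Let $R_e=\cB_e^{\otimes n}$, and define $p_0,\dots,p_n\in R_1$ by $\prod_i(y_i+tx_i)=\sum_wp_wt^w$. Put $Z=p_0p_n=\prod_ix_iy_i$. We need a nonzero invariant functional on $R_{2L}$ that vanishes on multiples of $Z^r$.

Let $\Delta=\prod_{i<l}[il]\in R_{n-1}$, and let $\Alt$ be the projection that antisymmetrizes over the $n$ pairs of variables. Every alternating polynomial is divisible by $\Delta$. So by the fundamental theorem of symmetric polynomials, each $f\in R_{d+n-1}$ satisfies
\[
\Alt f=\Delta\cdot G_f(p_0,\dots,p_n)
\]
for a unique form $G_f$ of degree $d$. Define
\[
\Phi(f)=G_f(\partial_0,\dots,\partial_n)F,\qquad\partial_w=(-1)^w\frac{\partial}{\partial c_{n-w}} .
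\]
The substitution $p_w\mapsto\partial_w$ is equivariant, since for every $\tau$ it sends $\prod_i\lambda_\tau(x_i,y_i)$ to the derivative in the direction $\ev_\tau$. Hence $\Phi$ is invariant. Since $F\neq0$, we have $\Phi(\Delta\cdot G(p_0,\dots,p_n))\neq0$ for some $G$. If $f=Z^rf'$, then $\Alt f=Z^r\Alt f'$, so $(p_0p_n)^r$ divides $G_f$. Our hypothesis says that $\partial_0^r\partial_n^rF=0$, and so $\Phi(f)=0$.

It remains to lower the degree to $2L$. If $\theta\in R_e$ is invariant, then $f\mapsto\Phi(\theta f)$ is again invariant and vanishes on multiples of $Z^r$. We must choose $\theta$ so that it is nonzero.

If $d+n-1$ is odd, then $n$ is even, because $-I\in SL_2$ fixes $\Phi$. In this case $\theta=[12][34]\cdots[n-1,n]\in R_1$ divides $\Delta$, so it works and makes the degree even. Once the degree is even and positive, we proceed as follows. A nonzero invariant functional is nonzero on some invariant polynomial, by averaging over $SU(2)$. Hence it is nonzero on some product of brackets. This product is a regular multigraph of even degree, so Petersen's theorem gives a factor $\theta\in R_2$ that works. We repeat until the degree is $2L$.
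\end{proof}

\subsubsection{An odd number of inputs}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $n=2h$]
The catalecticant $H=\det(c_{i+l})_{0\leq i,l\leq h}$ is the determinant of the quadratic form $f\mapsto c(f^2)$ on $\cB_h$. It is therefore a nonzero invariant of degree $h+1$. It has degree $1$ in $c_0$, so $F=H^{r-1}$ has no monomial divisible by $c_0^r$. For this $F$,
\[
d+n-1=(h+1)(r-1)+2h-1=(h+1)(r+1)-3 .
\]
So the condition $2L\leq d+n-1$ of Lemma~\ref{lem:transfer} is exactly \eqref{eq:star}.
\end{proof}

\subsubsection{An even number of inputs}

Here the Hankel matrix is not square. We construct invariants that may have high degree in $c_0$ or in $c_n$, but never in both within one monomial.

\begin{lemma}
\label{lem:waring}
Let $n=2h+1$ with $h\geq2$, and let $N\geq0$. There is a nonzero invariant $F_N$ of degree $2h(h+2)N$ with no monomial divisible by $(c_0c_n)^{nN+1}$.
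\end{lemma}

\begin{proof}
Take $F_0=1$, and assume $N\geq1$. The canonizant of $c$ is
\[
C=\det\begin{pmatrix}
c_0&c_1&\cdots&c_{h+1}\\
\vdots&\vdots&&\vdots\\
c_h&c_{h+1}&\cdots&c_{n}\\
y^{h+1}&xy^h&\cdots&x^{h+1}
\end{pmatrix}\in\cB_{h+1}.
\]
It is the top exterior power of the map $\cB_h\to\cB_{h+1}^*$ given by $f\mapsto c(f\,\cdot\,)$. So it depends equivariantly on $c$, with degree $h+1$. We have $c(Cf)=0$ for all $f\in\cB_h$, since for a monomial $f$ this is a determinant with two equal rows. If $c=\sum_{i=0}^hw_i\,\ev_{\tau_i}$, then factoring the matrix through Vandermonde matrices gives
\begin{equation}
\label{eq:canon}
C=\pm\prod_iw_i\ \prod_{i<l}\det(\tau_i,\tau_l)^2\ \prod_i\lambda_{\tau_i}.
\end{equation}
This formula holds for every $h\geq0$. It shows that $C$ has $h+1$ distinct projective roots for all $c$ in a nonempty Zariski open set $U$.

\emph{Step 1: definition.} Let $c\in U$, let $\tau\neq0$ be a root of $C$, and put $D=C/\lambda_\tau\in\cB_h$. The functional $f\mapsto c(Df)$ on $\cB_{h+1}$ vanishes on multiples of $\lambda_\tau$. Hence there is a scalar $\omega$ with
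\begin{equation}
\label{eq:omega}
c(Df)=\omega\,f(\tau)\qquad\text{for all }f\in\cB_{h+1}.
\end{equation}
Scaling $\tau$ by $t$ multiplies $D(\tau)$ by $t^{h-1}$ and $\omega$ by $t^{-h-2}$. Therefore
\[
\xi=\omega^{h-1}D(\tau)^{h+2}
\]
depends only on $c$ and the projective root. We define $F_N=\sum\xi^N$, summed over the $h+1$ roots.

\emph{Step 2: $F_N$ is an invariant of the stated degree.} The function $F_N$ is holomorphic and $SL_2$-invariant on $U$. Since $D$ has degree $h+1$ in $c$ and $\omega$ has degree $h+2$, each $\xi$ is homogeneous of degree
\[
(h+2)(h-1)+(h+1)(h+2)=2h(h+2).
\]
If we normalize $\|\tau\|=1$, then $D$ and $\omega$ stay bounded when $c$ does. By Riemann's extension theorem, $F_N$ extends to an entire function. A homogeneous entire function is a polynomial.

\emph{Step 3: $F_N\neq0$.} Fix pairwise independent $\tau_0,\dots,\tau_h$, and let $c=\sum_iw_i\,\ev_{\tau_i}$ with all $w_i\neq0$. At the root $\tau_i$, \eqref{eq:canon} gives $D(\tau_i)=\kappa_i\prod_lw_l$ with a constant $\kappa_i\neq0$, and \eqref{eq:omega} gives $\omega=w_iD(\tau_i)$. So
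\[
F_N=\Big(\prod_lw_l\Big)^{nN}\sum_i\kappa_i^{nN}\,w_i^{(h-1)N}.
\]
Since $h\geq2$, the monomials in the sum are distinct, and $F_N\neq0$.

\emph{Step 4: the missing monomials.} Fix $c_1,\dots,c_{n-1}$, and write $c_0=1/a$ and $c_n=1/b$. Each of $c_0$ and $c_n$ occurs in just one entry of the matrix, so $abC$ is a polynomial in $a,b$. Its value at $a=b=0$ is $\pm xy\,C'$, where $C'\in\cB_{h-1}$ is the canonizant of $(c_2,\dots,c_{n-2})$. By \eqref{eq:canon} applied to $C'$, the form $xy\,C'$ has $h+1$ distinct roots for generic $c_1,\dots,c_{n-1}$. Make such a choice. Near $(a,b)=(0,0)$, each root $\tau$ can then be chosen holomorphically, and $abD=abC/\lambda_\tau$ is holomorphic too.

Suppose $\tau_x\neq0$ at $(0,0)$, and take $f=x^{h+1}$ in \eqref{eq:omega}. The form $abDf$ has no $y^n$ term, so $c(abDf)$ is a combination of $c_1,\dots,c_n$ with holomorphic coefficients. Hence $ab^2\omega$ is holomorphic, and so is
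\[
(ab^2\omega)^{h-1}\,(abD(\tau))^{h+2}=a^nb^{3h}\,\xi .
\]
Otherwise $\tau_y\neq0$, and taking $f=y^{h+1}$ shows in the same way that $a^{3h}b^n\xi$ is holomorphic.

So every term of the Laurent expansion of $F_N$ in $(a,b)$ has exponent at least $-nN$ in one of the two variables. By uniqueness of Laurent expansions, the coefficient of $c_0^uc_n^v$ in $F_N$ vanishes whenever $u,v>nN$. This holds for generic $c_1,\dots,c_{n-1}$, and hence identically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $n=2h+1$]
Write $r=nN+1$ and apply Lemma~\ref{lem:transfer} to $F_N$. The condition $2L\leq d+n-1$ reads $L\leq h(h+2)N+h$. Multiplying by $n$ and adding $3h$ turns it into $nL+3h\leq h(h+2)(nN+2)$, which is exactly \eqref{eq:star}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trees}}
\label{app:trees}

\begin{proof}
For $k=2$ the space of couplings has dimension at most $1$, so let $n\geq4$. By Lemma~\ref{lem:selection}, $\dim\cS_s(\bj)$ is the rank of the map that restricts couplings to $[-s,s]^n$. Suppose a restriction is nonzero, and take a support point of least norm in this cube. By Lemma~\ref{lem:ends}, its two largest coordinates differ by at most $1$, and so do its two smallest. Hence the rank is at most the number of points of the cube that have these two properties and sum zero. Such a point is determined by a sorting permutation, the two end gaps in $\{0,1\}$, and the sorted coordinates $m_3,\dots,m_{n-1}$. This gives the bound $4\,n!\,(2s+1)^{k-2}$.

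Now consider a tree with $t'\leq t$ products, of arities $k_1,\dots,k_{t'}$. Counting edges gives $\sum_v(k_v-2)=k-1-t'$. Decompose the features on its $t'-1$ internal edges into irreps. Only degrees up to $kL$ can carry nonzero values, so there are at most $(kL+1)^{t'-1}$ ways to label these edges. For a fixed labeling, the resulting coupling depends multilinearly on one element of some $\cS_s$ at each vertex. By the first part, these couplings span a space of dimension $\cO_k((s+1)^{k-1-t'})$. Extra channels only form sums within these spaces.

The number of tree shapes depends only on $k$. Since $s+1\leq2L$, the total dimension is $\cO_k(L^{t-1}(s+1)^{k-1-t})$.

Finally, coupling the inputs one at a time gives a basis of all couplings of type $(L,\dots,L)$, indexed by $k-2$ intermediate degrees. Every choice of these degrees between $L/2$ and $3L/2$ satisfies the triangle conditions. So the space of couplings has dimension at least $L^{k-2}$, and dividing gives the stated fraction.
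\end{proof}

\end{document}
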